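# Contextual Conservative Interleaving Bandits without Confidence Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual conservative interleaving bandit problem, a learner chooses $k$ actions per round, and at most $m$ of them may be worse than their counterparts in a baseline. Known algorithms enforce this with confidence widths, so their regret bounds become trivial once the feature dimension exceeds the horizon $T$. We ask whether learning is possible in that regime. We show that, when each round serves $k$ independent users, the tolerance $m$ determines the *exponent* of the regret. Up to logarithmic factors, the minimax regret grows as $T^{(m+2)/(2m+2)}$ for sparse linear rewards and as $T^{(3m+4)/(4m+4)}$ for linear rewards of bounded norm in arbitrary dimension. It is also polynomial in the inverse failure probability. If each user receives $r$ actions, $m$ is replaced by $\lfloor m/r\rfloor$. In particular, without independence inside a round, the regret is essentially linear for every $m<k$. Our algorithm, Double and Drop, repeatedly doubles the exposure of a candidate policy while dropping the changes that fail a test.

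## 1. Introduction

A bandit algorithm has to try actions that may be worse than those of the system it replaces. Conservative interleaving (Katariya et al., 2019) limits the damage: with probability at least $1-\delta$, in every round all but $m$ of the $k$ chosen actions must be at least as good as distinct baseline actions. Takemura (2023) introduced the contextual conservative interleaving bandit (CCIB) problem, in which rewards are linear in $d$-dimensional features. The Greedy on Confidence Widths (GCW) algorithm of that paper has a gap-independent regret bound of $\widetilde O(k\sqrt{dT/m}+dk)$. In this bound, $m=1$ and $m=2$ differ by a constant factor, and $\delta$ appears only in logarithms.

The bound says nothing when $d\ge T$. Without the constraint, such dimensions are no obstacle. With a fixed number of actions, regression-based algorithms achieve $\widetilde O(\sqrt{sT})$ regret for an $s$-sparse parameter and $O(T^{3/4})$ regret for a parameter of bounded norm (Abe & Long, 1999; Foster & Rakhlin, 2020). However, their predictions are accurate only on average, whereas the interleaving constraint concerns individual actions. This paper asks: **how much tolerance does a learner need when it cannot certify individual actions?**

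Our main contribution is a tight answer for independent users. Suppose that each user receives $r$ actions, and define

$$q=\lfloor m/r\rfloor+1,\qquad T_{\rm eff}=qT(\delta/T)^{1/q}.$$

Here $q$ is the number of users that must be harmed to break the constraint. We show that the minimax regret is

$$\widetilde\Theta\Big(kT\min\big\{1,\sqrt{s/T_{\rm eff}}\big\}\Big)\quad\text{and}\quad\widetilde\Theta\Big(kT\min\big\{1,T_{\rm eff}^{-1/4}\big\}\Big)$$

in the sparse and the bounded-norm models, respectively (Corollary 6.2). Table 1 lists the exponents. Each additional unit of tolerance improves the rate polynomially, and a logarithmic tolerance recovers the unconstrained exponent.

*Table 1.* Exponent of $T$ in the minimax regret for $r=1$ and fixed $\delta$.

| Model | $m=0$ | $m=1$ | $m=2$ | $m=3$ | $m\ge\log(T/\delta)$ |
|---|---|---|---|---|---|
| Fixed dimension (Takemura, 2023) | 1 | 1/2 | 1/2 | 1/2 | 1/2 |
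| **Sparse (this work)** | 1 | 3/4 | 2/3 | 5/8 | 1/2 |
| **Bounded norm (this work)** | 1 | 7/8 | 5/6 | 13/16 | 3/4 |

The difficulty is that exploitation also consumes the tolerance. A learned policy can be wrong on user types too rare to be detected, and over $T$ rounds several such users may arrive together. Making this unlikely requires testing the policy on a constant fraction of all users. Such a test is itself unsafe unless the policy is already reliable.

We resolve this circularity by testing in stages. Each stage doubles the fraction of users who see the candidate, and the resulting data halve our bound on the probability that a harmful change survives. The product of the two quantities stays constant until the candidate is fully deployed.

## 2. Related Work

### 2.1. Conservative Bandits

Wu et al. (2016) and Kazerouni et al. (2017) constrain the cumulative reward relative to a baseline. Deb et al. (2025) extend this to general reward classes using regression oracles. Average accuracy suffices there because gains offset losses.

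Stage-wise constraints with general classes were studied by Pacchiano et al. (2024), using the eluder dimension, and by Hu et al. (2025), using offline regression. The latter constrain an expected cost over the learner's randomization, which permits exploration by mixing with a safe action. The interleaving constraint instead counts the inferior actions actually played.

The closest works are Katariya et al. (2019) and Takemura (2023). Both rely on confidence intervals that hold for all actions simultaneously. We know of no earlier sublinear bound for interleaving when $d\ge T$.

### 2.2. Regression Oracles and Staged Rollouts

Two components of our algorithm are borrowed. The estimator is the disagreement-based regression of Amortila et al. (2024). Candidate policies come from the epoch scheme of Simchi-Levi & Xu (2022), with the log-barrier distribution used for semi-bandits by Qin & Zhang (2026). Lemmas 5.3 and 5.4 adapt their analyses, and we include proofs for completeness.

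Phased release is standard in online experimentation. Li et al. (2023) choose release sizes to control a cumulative cost. Reducing false positives by successive filters is familiar from classifier cascades (Viola & Jones, 2001). Our contributions are a rollout that bounds the probability of harm in every round, and lower bounds showing that its regret is optimal.

## 3. Problem Setting

### 3.1. CCIB with Independent Users

In each of $T$ rounds, the learner observes $u$ users. A user $z$ consists of:

- $A$ actions, called arms, with features $x(1),\dots,x(A)$;
- a family $\mathcal S(z)$ of $r$-subsets of $[A]$, called slates;
- a baseline slate $B(z)\in\mathcal S(z)$.

The learner serves one slate to each user and observes the rewards of the served arms. Let $I_t$ and $B_t$ be the disjoint unions of the served and the baseline slates in round $t$. Both have size $k=ur$.

An arm with feature $x$ has unknown mean reward $\mu(x)$. For a function $f$ of features, we write $f(i)=f(x(i))$ and $f(I)=\sum_{i\in I}f(i)$. The regret $R(T)$ is the sum, over all users, of $\max_{I\in\mathcal S(z)}\mu(I)$ minus the mean reward of the served slate.

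The performance constraint is that of Takemura (2023): there must be a bijection $\rho_t:I_t\to B_t$ with

$$\sum_{i\in I_t}\mathbb 1\big(\mu(i)<\mu(\rho_t(i))\big)\le m. \tag{1}$$

An algorithm is *$\delta$-safe* for a class of instances if, on each instance, (1) holds in all rounds with probability at least $1-\delta$. This probability includes the draw of the users. Throughout, $0\le m<k$ and $0<\delta\le1/8$. The quantities $q\le u$ and $T_{\rm eff}$ are as in Section 1.

### 3.2. Assumptions

**Assumption 3.1.** The users, together with their reward vectors $y\in[0,1]^A$, are i.i.d. from an unknown distribution, and $\mathbb E[y(i)\mid z]=\mu(i)$.

The features, slates and baseline of one user may be arbitrarily dependent. Thus $u=1$ imposes no independence inside a round.

**Assumption 3.2.** Each $\mathcal S(z)$ is exchangeable. That is, for $I,I'\in\mathcal S(z)$ the learner knows a bijection $\rho:I\to I'$ such that $(I\setminus K)\cup\rho(K)\in\mathcal S(z)$ for all $K\subseteq I$.

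This is the structural assumption of the CCIB problem, and it always holds when $r=1$. Since all slates have size $r$, the bijection fixes $I\cap I'$. We call the pairs $(b,\rho(b))$ with $b\in I\setminus I'$ the *swaps* from $I$ to $I'$. No two swaps share an arm. Applying any subset $\Sigma$ of them gives a slate, denoted $I\oplus\Sigma$.

**Assumption 3.3.** The learner knows $\gamma\ge0$ and a finite class $\mathcal G$ of $[0,1]$-valued functions. Some $g^*\in\mathcal G$ satisfies $|g^*(i)-\mu(i)|\le\gamma$ for all arms of almost every user.

We will construct $\mathcal G$ for two models with $\mu(x)=\theta^\top x$ and $x\in\mathbb R^d$:

- the *sparse model*, where $\theta$ has at most $s$ nonzero entries and $\|\theta\|_\infty,\|x\|_\infty\le1$;
- the *bounded-norm model*, where $\|\theta\|_2,\|x\|_2\le1$ and $d$ is arbitrary.

The notation $\widetilde O$ hides logarithms of $A,k,T,1/\delta$ and, in the sparse model only, of $d$.

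## 4. Proposed Algorithm

Let $H=\lceil\log_2(2T)\rceil$ and $\iota=\log(2T^2|\mathcal G|/\delta)$. Let $p=2^{-J}$ be the largest power of two with

$$p\le \frac{T_{\rm eff}}{6HuT}. \tag{2}$$

Then $3\le J=O(\log(uT/\delta))$. For $h\ge0$, define

$$\alpha_h=\sqrt{\frac{288\,r\iota}{pu2^h}},\qquad \varepsilon_h=16r\gamma+6\sqrt A\,\alpha_h .$$

The algorithm runs in epochs. Epoch $h$ has $J+1$ stages of $2^h$ rounds each. Any epoch that starts satisfies $2^h\le2T$, so there are at most $H$ epochs. Within a stage, users are served independently by one fixed randomized policy.

**Estimation.** At the end of a stage, we take one uniformly random served arm from each user of that stage, together with its reward. From these pairs $(x,y)$, the routine FIT returns a minimizer over $g\in\mathcal G$ of $\max_{g'\in\mathcal G}\mathcal L(g,g')$, where

$$\mathcal L(g,g')=\sum_{(x,y)}\mathbb 1\big(|g(x)-g'(x)|\ge3\gamma\big)\big[(g(x)-y)^2-(g'(x)-y)^2\big].$$

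**Exploration.** For a distribution $Q$ on $\mathcal S(z)$, let $Q(i)$ be the probability that it selects arm $i$. Given an estimate $f_{h-1}$, let $Q_h(z)$ maximize

$$\mathbb E_{I\sim Q}f_{h-1}(I)+\frac{\varepsilon_{h-1}}{A}\sum_i\log Q(i),\tag{3}$$

where the sum is over arms that belong to some slate.

---

**Algorithm 1** Double and Drop

1. Set $\sigma_0(z)=B(z)$ and $f_0\equiv0$.
2. **For** $h=1,2,\dots$, until round $T$ is reached:
   1. *Stage 0.* Serve each user $z$ a slate drawn from $Q_h(z)$ with probability $p$, and $\sigma_{h-1}(z)$ otherwise. Set $f_h\leftarrow$ FIT.
   2. Let $\pi_h(z)\in\arg\max_{I\in\mathcal S(z)}f_h(I)$. Let $\Sigma_0(z)$ be the swaps from $\sigma_{h-1}(z)$ to $\pi_h(z)$.
   3. **For** $j=1,\dots,J$:
      - *Double.* Serve each user $\sigma_{h-1}(z)\oplus\Sigma_{j-1}(z)$ with probability $p2^{j-1}$, and $\sigma_{h-1}(z)$ otherwise. Set $g_j\leftarrow$ FIT.
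      - *Drop.* Let $\Sigma_j(z)=\{(b,a)\in\Sigma_{j-1}(z): g_j(a)-g_j(b)\ge8\gamma+2\alpha_h\}$.
   4. Set $\sigma_h(z)=\sigma_{h-1}(z)\oplus\Sigma_J(z)$.

---

We call $\sigma_{h-1}$ the *incumbent* and $\pi_h$ the *candidate*. These policies and the sets $\Sigma_j$ are functions of $z$, evaluated on new users from the stored estimates.

The candidate is tested against the incumbent rather than the baseline. This matters because at least half of the users are expected to be in the control group, and the baseline may have constant regret per user.

## 5. Regret Analysis

**Theorem 5.1.** *Under Assumptions 3.1–3.3, Algorithm 1 is $\delta$-safe and*

$$\mathbb E[R(T)]=O\Big(\gamma kT+JkT\sqrt{AH\iota/T_{\rm eff}}+Jk\Big).$$

**Corollary 5.2.** *Under Assumptions 3.1 and 3.2, there are $\delta$-safe algorithms with expected regret $\widetilde O(kT\sqrt{As/T_{\rm eff}}+k)$ in the sparse model and $\widetilde O(\sqrt A\,kT\,T_{\rm eff}^{-1/4}+k)$ in the bounded-norm model.*

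The corollary and the next two lemmas are proved in Appendix A. For an estimate $g$, let $\mathrm{err}_g(x)=\max\{|g(x)-\mu(x)|-4\gamma,0\}$.

**Lemma 5.3.** *With probability at least $1-\delta/(2T)$, every estimate $g$ returned by FIT in every epoch $h$ satisfies*

$$\mathbb E_z\sum_i w(i\mid z)\,\mathrm{err}_g(i)^2\le p\alpha_h^2,\tag{4}$$

*where $w(i\mid z)$ is the probability that arm $i$ is served to $z$ in the corresponding stage.*

In Lemmas 5.4 and 5.5, we fix a history on which all estimates computed so far satisfy (4). Probabilities and expectations refer to a fresh user. For a possibly randomized policy $\pi$, let

$$\mathrm{Reg}(\pi)=\mathbb E\Big[\max_{I\in\mathcal S(z)}\mu(I)-\mu(\pi(z))\Big].$$

**Lemma 5.4.** *For $h\ge1$, we have $\mathrm{Reg}(\pi_h)\le\varepsilon_h$ and $\mathrm{Reg}(Q_{h+1})\le3\varepsilon_h$.*

### 5.1. Analysis of the Rollout

A swap $(b,a)$ is *harmful* if $\mu(a)<\mu(b)$.

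**Lemma 5.5.** *In epoch $h$, for every $0\le j\le J$:*

1. *$\Sigma_j(z)$ contains a harmful swap with probability at most $2^{-j}$.*
2. *$\mathrm{Reg}(\sigma_{h-1}\oplus\Sigma_j)\le\mathrm{Reg}(\pi_h)+16r\gamma+5r\alpha_h$.*

*Proof.* Both claims are trivial for $j=0$. Write $\alpha=\alpha_h$, and for $j\ge1$ define

$$W_j(z)=\sum_{(b,a)\in\Sigma_{j-1}(z)}\big(\mathrm{err}_{g_j}(a)^2+\mathrm{err}_{g_j}(b)^2\big).$$

Since $p2^{j-1}\le1/2$, both arms of each swap in $\Sigma_{j-1}(z)$ are served in stage $j$ with probability at least $p2^{j-1}$. Hence (4) gives

$$\mathbb E W_j\le2^{1-j}\alpha^2.\tag{5}$$

If a harmful swap $(b,a)$ survives stage $j$, then

$$(g_j(a)-\mu(a))+(\mu(b)-g_j(b))>8\gamma+2\alpha.$$

It follows that $\mathrm{err}_{g_j}(a)+\mathrm{err}_{g_j}(b)>2\alpha$, so $W_j>2\alpha^2$. Markov's inequality and (5) prove the first claim.

If a swap $(b,a)$ is dropped in stage $j$, then

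$$\begin{aligned}\mu(a)-\mu(b)&\le16\gamma+2\alpha+\mathrm{err}_{g_j}(a)+\mathrm{err}_{g_j}(b)\\&\le16\gamma+4\alpha+\frac{\mathrm{err}_{g_j}(a)^2+\mathrm{err}_{g_j}(b)^2}{4\alpha},\end{aligned}$$

where we used $t\le\alpha+t^2/(4\alpha)$. A user has at most $r$ swaps, and each is dropped at most once. By (5), the expected reward lost relative to $\pi_h$ is at most

$$r(16\gamma+4\alpha)+\sum_{j\ge1}2^{1-j}\alpha/4\le16r\gamma+5r\alpha.\qquad\square$$

The second claim does not involve the regret of the incumbent. Thus reward lost in one epoch does not accumulate in later ones.

### 5.2. Performance Guarantee

A slate *dominates* another if there is a bijection under which each of its arms has mean at least that of its partner. This relation is transitive. Moreover, $I\oplus\Sigma$ dominates $I$ when $\Sigma$ has no harmful swap. Call a user *harmed* if the served slate does not dominate the baseline.

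Fix a round of epoch $h$ and a history on which (4) has held so far. By Lemma 5.5, for each $h'<h$, the slate $\sigma_{h'}(z)$ fails to dominate $\sigma_{h'-1}(z)$ with probability at most $2^{-J}=p$.

The served slate also fails to dominate $\sigma_{h-1}(z)$ with probability at most $p$. This is immediate in stage 0. In stage $j\ge1$, the probability is at most

$$p2^{j-1}\cdot2^{-(j-1)}=p.$$

Therefore each user is harmed with probability at most $Hp$, independently of the other users in the round. If fewer than $q$ users are harmed, then (1) holds, because $r(q-1)\le m$. By (2), the conditional probability that (1) fails is at most

$$\binom uq(Hp)^q\le\Big(\frac{euHp}{q}\Big)^q\le\Big(\frac e6\Big)^q\frac\delta T\le\frac{\delta}{2T}.$$

A union bound over the rounds, together with Lemma 5.3, shows that the algorithm is $\delta$-safe.

### 5.3. Regret Bound

The first epoch costs at most $2(J+1)k$. The failure of (4) contributes at most $k$ in expectation.

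In epoch $h\ge2$, users are served by a mixture of $\sigma_{h-1}$, $Q_h$ and the policies $\sigma_{h-1}\oplus\Sigma_j$. By Lemmas 5.4 and 5.5, and since $\alpha_{h-1}=\sqrt2\alpha_h$, each of these has regret $O(r\gamma+(\sqrt A+r)\alpha_h)$ per user.

The terms involving $\gamma$ sum to $O(\gamma kT)$. Since $2^h\le2T$, the remaining terms sum to

$$O\Big(Ju(\sqrt A+r)\sum_h2^h\alpha_h\Big)=O\Big(Ju(\sqrt A+r)\sqrt{\frac{r\iota T}{pu}}\Big).$$

Finally, $pu\ge T_{\rm eff}/(12HT)$ by the choice of $p$, and $u(\sqrt A+r)\sqrt r\le2k\sqrt A$ because $r\le A$. This completes the proof of Theorem 5.1. $\square$

## 6. Lower Bounds

We use the following instances, indexed by a set $Y\subseteq[D]$ of *bad types* and a gap $\gamma\in(0,1/8]$.

Each user has a uniformly random type $v\in[D]$ and $r$ slots. Each slot has a baseline arm and a new arm, and a slate selects one arm per slot. Baseline arms have mean $1/2$. New arms have mean $1/2-\gamma$ if $v\in Y$, and $1/2+\gamma$ otherwise. Rewards are independent Bernoulli variables.

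These instances are linear in $\mathbb R^{D+1}$, with

$$x_{\rm base}=\tfrac23\mathbf e_0,\qquad x_{\rm new}(v)=\tfrac{2+4\gamma}3\mathbf e_0+\tfrac12\mathbf e_v,\qquad\theta=\tfrac34\mathbf e_0-4\gamma\sum_{v\in Y}\mathbf e_v.\tag{6}$$

The features have Euclidean norm at most one. The parameter has $|Y|+1$ nonzero entries and $\|\theta\|_\infty\le1$. It also satisfies $\|\theta\|_2\le1$ whenever $\gamma^2|Y|\le1/40$.

Let $\nu=\log(T/\delta)$ and $\kappa=(\delta/T)^{1/q}$, so that $T_{\rm eff}=q\kappa T$.

**Theorem 6.1.** *Let $s\ge\min\{q,\nu\}$ be an integer, and suppose that*

$$\gamma^2\le\min\Big\{\frac1{64},\ \frac{s}{4\cdot10^6\,r\nu^2T_{\rm eff}}\Big\}.$$

*There is $D\le2us/\kappa$ such that every algorithm that is $\delta$-safe on the instances with $|Y|\le s$ has $\mathbb E[R(T)]\ge\gamma uT/(16\nu)$ on one of them.*

**Corollary 6.2.** *Fix $r$ and $A\ge2r$, and assume $q\le T$. The minimax expected regret of $\delta$-safe algorithms is:*

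1. *$\widetilde\Theta\big(kT\min\{1,\sqrt{s/T_{\rm eff}}\}\big)$ in the sparse model, if $s\ge1+\min\{q,\nu\}$ and $d\ge2us(T/\delta)^{1/q}$;*
2. *$\widetilde\Theta\big(kT\min\{1,T_{\rm eff}^{-1/4}\}\big)$ in the bounded-norm model.*

*Proof.* The upper bounds follow from Corollary 5.2 and $R(T)\le kT$. For the first lower bound, apply Theorem 6.1 with $s-1$ and the largest permitted $\gamma$. For the second, take $s=\lceil\max\{\nu,\sqrt{T_{\rm eff}}\}\rceil$ and the largest permitted $\gamma$ with $\gamma^2s\le1/40$. In both cases, (6) places the instances in the model. $\square$

We now prove Theorem 6.1. Call a user *switched* if all $r$ of its new arms are served. An unswitched user of good type costs regret at least $\gamma$, as does a switched user of bad type. Furthermore, $q$ switched users of bad types in one round violate (1), since they receive $qr>m$ arms that are worse than every baseline arm.

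The following lemma shows that a low-regret algorithm usually switches whole groups of bad users.

**Lemma 6.3.** *Let $1\le\ell\le\min\{s,u\}$, $D\ge2\ell s$ and $\gamma^2\le D/(300\ell kT)$. Suppose that $\mathbb E[R(T)]\le\gamma uT/(16\ell)$ whenever $|Y|\le s$. Draw $Y$ uniformly among the sets of size $s$.*

*Let $\bar Z$ count the pairs $(t,K)$ in which $K$ is a set of $\ell$ users of round $t$ with distinct bad types. Let $Z$ count those pairs in which, in addition, every user in $K$ is switched. Then $\mathbb EZ\ge\frac34\mathbb E\bar Z$.*

*Proof.* Draw $(t,K)$ uniformly and independently of everything else. Let $X$ be the set of types of the users in $K$. We compare two experiments.

- Under $\mathbb P_1$, run the algorithm on $Y$, conditioned on $(t,K)$ being counted by $\bar Z$. Set $Y'=Y\setminus X$.
- Under $\mathbb P_0$, run it on a uniformly random set $Y'$ of size $s-\ell$, conditioned on the types in $K$ being distinct and outside $Y'$.

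Let $V$ be the event that every user in $K$ is switched. Then $\mathbb P_1(V)=\mathbb EZ/\mathbb E\bar Z$.

The conditioning event for $\mathbb P_0$ has probability at least $1-\ell s/D\ge1/2$. Before conditioning, the regret assumption shows that a random user is good and unswitched with probability at most $1/(16\ell)$. Hence

$$\mathbb P_0(V^c)\le2\ell/(16\ell)=1/8.$$

By symmetry, the joint law of $t$, $K$, $Y'$ and all user types is the same in the two experiments. In particular, the types in rounds other than $t$ remain independent and uniform. Given these variables, the instances differ only on new arms whose types are in $X$. The expected number of such arms before round $t$ is at most $\ell kT/D$.

For $\gamma\le1/8$, the KL divergence between the Bernoulli laws with means $1/2\pm\gamma$ is at most $9\gamma^2$. By the chain rule, the divergence between the two experiments, up to the decision in round $t$, is at most $9\gamma^2\ell kT/D\le0.03$. Pinsker's inequality gives $|\mathbb P_1(V)-\mathbb P_0(V)|\le1/8$. Thus $\mathbb P_1(V)\ge3/4$. $\square$

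*Proof of Theorem 6.1.* With $D$ chosen as below, suppose that a $\delta$-safe algorithm has expected regret less than $\gamma uT/(16\nu)$ whenever $|Y|\le s$.

**Case 1: $\kappa\le1/(96q^2)$.** Since $\kappa=e^{-\nu/q}$, we have $q\le\nu$, and hence $q\le s$. Take $D=\lfloor us/(24q\kappa)\rfloor$. Then

$$D\ge\frac{us}{48q\kappa}\ge2qus,\qquad\frac{D}{300qkT}\ge\frac{s}{14400\,qrT_{\rm eff}}\ge\gamma^2.$$

So Lemma 6.3 applies with $\ell=q$.

Write $\bar Z=\sum_t\bar Z_t$. Given $Y$, the terms are i.i.d. with mean

$$\eta=\binom uq\frac{s(s-1)\cdots(s-q+1)}{D^q}\ge\Big(\frac{us}{eqD}\Big)^q\ge\Big(\frac{24\kappa}e\Big)^q\ge\frac{8\delta}T.$$

Condition on a particular $K$ being counted by $\bar Z_t$. The number $W$ of other bad users in the round has law $\mathrm{Bin}(u-q,s/D)$, and $\bar Z_t\le\binom{q+W}q\le(q+1)^W$. Therefore

$$\mathbb E\bar Z_t^2\le\eta(1+qs/D)^u\le\eta\sqrt e\le2\eta .$$

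It follows that $\mathbb E\bar Z^2\le2T\eta+(T\eta)^2$. Since $0\le Z\le\bar Z$, the Cauchy–Schwarz inequality yields

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb E\bar Z^2}\ge\frac9{16}\cdot\frac{T\eta}{2+T\eta}\ge\frac9{16}\cdot\frac{8\delta}{2+8\delta}\ge\frac32\delta.$$

The event $Z>0$ violates (1), which contradicts safety.

**Case 2: $\kappa>1/(96q^2)$.** We have $1/\kappa\le96\nu^2$. Indeed, this is immediate if $q\le\nu$, and otherwise $1/\kappa\le e$. Hence $\gamma^2\le s/(38400\,rqT)$.

Take $D=\max\{2s,\lfloor us/(64q)\rfloor\}$. Then $D\ge us/(128q)$, so Lemma 6.3 applies with $\ell=1$. Now $\bar Z$ is binomial with mean $M=uTs/D$.

If $u<128q$, then $D=2s$. The average regret is at least $\gamma\mathbb EZ\ge3\gamma uT/8$, a contradiction.

If $u\ge128q$, then $M\ge64qT$. By Chebyshev's inequality, $\bar Z\ge3M/4$ with probability at least $3/4$. By safety, $Z\le qT\le M/64$ with probability at least $7/8$. Consequently,

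$$\mathbb E[\bar Z-Z]\ge\tfrac58\big(\tfrac34-\tfrac1{64}\big)M>M/4,$$

which contradicts Lemma 6.3. $\square$

We discuss two consequences. First, for $r=1$ the sparse rate, when nontrivial, is

$$k\sqrt{\frac{sT}{m+1}}\,\Big(\frac T\delta\Big)^{1/(2m+2)}.$$

This is the leading term of the GCW bound with $d$ replaced by $s(T/\delta)^{1/(m+1)}$. Replacing $d$ by $s$ alone is impossible.

Second, if $m<r$, then $T_{\rm eff}=\delta$ and the regret is linear up to logarithmic factors. Taking $u=1$ covers every $m<k$. An algorithm that is safe for every fixed feature sequence is also safe for random sequences. Hence, with the oblivious features of the original CCIB problem, no dimension-free bound $O(T^{1-c})$ with $c>0$ exists for any $m<k$.

## 7. Conclusion

We determined the minimax regret of conservative interleaving in two high-dimensional linear models. Independence among users can replace confidence widths, and the tolerance then sets an effective horizon of $qT(\delta/T)^{1/q}$. For fixed $r$ and $A$, our bounds match in $T$, $k$, $m$, $\delta$ and $s$ up to logarithmic factors.

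Several questions remain. We have not determined the optimal dependence on $r$ and $A$. Our estimator enumerates $\mathcal G$, so the algorithm is not computationally efficient in general. Finally, our analysis does not cover feasibility constraints that couple different independent users.

## A. Missing Proofs in Section 5

### A.1. High-Probability Event

*Proof of Lemma 5.3.* Condition on the history before a stage of epoch $h$. Its $n=u2^h$ sample pairs are i.i.d., and $\mathbb E[y\mid x]=\mu(x)$.

For $g\in\mathcal G$, let $\phi_g=(g-g^*)\mathbb 1(|g-g^*|\ge3\gamma)$. A summand of $\mathcal L(g,g^*)$ equals $\xi=\phi_g(g+g^*-2y)$. It satisfies

$$|\xi|\le2|\phi_g|\le2,\qquad\mathbb E[\xi\mid x]\ge\phi_g^2-2\gamma|\phi_g|\ge\phi_g^2/3.$$

Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{-\xi/24}\le\exp(-\mathbb E\phi_g^2/144)$. By Markov's inequality and a union bound, with probability at least $1-\delta/(2T^2)$,

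$$\mathcal L(g,g^*)\ge n\,\mathbb E\phi_g^2/6-24\iota\qquad\text{for all }g\in\mathcal G.$$

Since $\mathcal L$ is antisymmetric, this implies $\max_g\mathcal L(g^*,g)\le24\iota$. The output $\hat g$ therefore has $\mathcal L(\hat g,g^*)\le24\iota$, and so $\mathbb E\phi_{\hat g}^2\le288\iota/n$.

We have $\mathrm{err}_{\hat g}\le|\phi_{\hat g}|$, and arm $i$ is sampled with probability $w(i\mid z)/r$. This gives (4). A union bound over at most $T$ calls to FIT finishes the proof. $\square$

### A.2. Analysis of the Candidates

*Proof of Lemma 5.4.* Define $\mathrm{Reg}_h$ like $\mathrm{Reg}$, with $f_h$ in place of $\mu$. Write $Q=Q_h(z)$. The derivative of (3) toward the point mass on any slate $I$ is nonpositive, so

$$\frac{\varepsilon_{h-1}}A\sum_{i\in I}\frac1{Q(i)}\le\varepsilon_{h-1}+\mathbb E_{I'\sim Q}f_{h-1}(I')-f_{h-1}(I).\tag{7}$$

Choosing $I$ to maximize $f_{h-1}$ gives $\mathrm{Reg}_{h-1}(Q_h)\le\varepsilon_{h-1}$.

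We prove by induction that, for all $h\ge1$ and all policies $\pi$,

$$|\mathrm{Reg}_h(\pi)-\mathrm{Reg}(\pi)|\le\tfrac12\big(\mathrm{Reg}(\pi)+\varepsilon_h\big).\tag{8}$$

We may use $\mathrm{Reg}_{h-1}(\pi)\le2\mathrm{Reg}(\pi)+\varepsilon_{h-1}$. For $h=1$ this holds because $f_0\equiv0$, and for $h>1$ it follows from the induction hypothesis. Since $\varepsilon_{h-1}\ge\varepsilon_h$, (7) gives

$$\mathbb E\sum_{i\in\pi(z)}\frac1{Q(i)}\le A\Big(1+\frac{\mathrm{Reg}_{h-1}(\pi)}{\varepsilon_{h-1}}\Big)\le2A\Big(1+\frac{\mathrm{Reg}(\pi)}{\varepsilon_h}\Big).$$

In stage 0 we have $w(i\mid z)\ge pQ(i)$, so (4) gives $\mathbb E\sum_iQ(i)\,\mathrm{err}_{f_h}(i)^2\le\alpha_h^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big|f_h(\pi(z))-\mu(\pi(z))\big|\le4r\gamma+\alpha_h\sqrt{2A\Big(1+\frac{\mathrm{Reg}(\pi)}{\varepsilon_h}\Big)}\le\frac{\varepsilon_h}4+\frac{\mathrm{Reg}(\pi)}2 .$$

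Applying this to an optimal policy and to $\pi_h$ shows that the optimal expected values under $f_h$ and $\mu$ differ by at most $\varepsilon_h/4$. Adding the two errors proves (8).

Finally, (8) implies $\mathrm{Reg}(\pi)\le2\mathrm{Reg}_h(\pi)+\varepsilon_h$. The lemma follows from $\mathrm{Reg}_h(\pi_h)=0$ and $\mathrm{Reg}_h(Q_{h+1})\le\varepsilon_h$. $\square$

### A.3. Linear Models

*Proof of Corollary 5.2.* In the sparse model, take $\gamma=1/T$. Let $\mathcal G$ consist of the $s$-sparse linear functions whose coefficients lie on the grid of spacing $\gamma/s$ in $[-1,1]$, with values clipped to $[0,1]$. Assumption 3.3 holds with $\log|\mathcal G|=O(s\log(2dT))$, and Theorem 5.1 applies.

In the bounded-norm model, take $\gamma=\min\{1,T_{\rm eff}^{-1/4}\}$. Draw $\Phi\in\mathbb R^{b\times d}$ with independent $\mathcal N(0,1/b)$ entries. We use the standard random projection bound (Arriaga & Vempala, 2006): there are absolute constants $c,C>0$ such that, for fixed $\theta,x$ in the unit ball, with probability at least $1-Ce^{-cb\gamma^2}$,

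$$\|\Phi\theta\|_2\le2,\qquad\|\Phi x\|_2\le2,\qquad|\langle\Phi\theta,\Phi x\rangle-\theta^\top x|\le\gamma/2.\tag{9}$$

Choose $b=O(\gamma^{-2}\log(AuT/\delta))$ so that (9) holds for all arms of all $uT$ users with probability at least $1-\delta/(2T)$.

Let $\mathcal G$ consist of the functions $x\mapsto\langle w,\Phi x\rangle$, clipped to $[0,1]$, where $w$ ranges over a $\gamma/4$-net of the radius-2 ball in $\mathbb R^b$. We can take $\log|\mathcal G|\le b\log(1+16/\gamma)=\widetilde O(\gamma^{-2})$.

Condition on $\Phi$ and on every user satisfying (9). This imposes the same condition separately on each user, so Assumption 3.1 still holds. Assumption 3.3 now holds as well, with $g^*$ given by the net point nearest to $\Phi\theta$.

Run Algorithm 1 with $\delta/2$, which changes $T_{\rm eff}$ by a factor of at most two. The resulting algorithm is $\delta$-safe, and the failure of (9) adds at most $k$ to the expected regret. Theorem 5.1 bounds the regret by

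$$\widetilde O\Big(kT\Big(\gamma+\gamma^{-1}\sqrt{A/T_{\rm eff}}\Big)+k\Big).$$

This is the claimed bound when $T_{\rm eff}\ge1$. When $T_{\rm eff}<1$, the claim follows from $R(T)\le kT$. $\square$
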